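# Weighted Stochastic Fictitious Play Has No Small-Noise Limit on an Open Set of Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under weighted stochastic fictitious play, average play converges in every game. Benaïm, Hofbauer and Hopkins showed that in certain games with an unstable equilibrium this long-run average has a limit, the TASP, as noise and forgetting vanish. We show that the limit does not exist for all generic games. In their single-population model, with logit or probit choice, there is for every $N\ge5$ an open set of $N\times N$ games, each with a unique symmetric Nash equilibrium, in which the long-run average has no limit. This holds for either order of limits and along every continuous path. The average alternates between two regimes, periodically in the logarithm of the sum of the noise level and the forgetting rate. For $N\ge6$, one strategy is played over 99 percent of the time in the first regime, and another in the second. Along any prescribed sequence of vanishing noise and forgetting, convergence fails for almost every game in the set.

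*JEL classification:* C72, C73, D83.

*Keywords:* Learning, Stochastic Fictitious Play, Best Response Dynamics, Stochastic Stability, TASP.

## 1 Introduction

What should replace Nash equilibrium when learning does not lead to it? Benaïm, Hofbauer and Hopkins (2009, henceforth BHH) gave an answer in two steps. First, if players choose with noise and discount old observations, beliefs are ergodic, so play has a long-run average. This average depends on the precision of choice $\beta$ and the discount factor $\delta$. Second, one removes these parameters by letting $\delta\to1$ and $\beta\to\infty$. In a class of positive definite games, BHH identified the limit as the time average of the Shapley polygon, or TASP. Like an equilibrium, it is a point determined by payoffs alone, and it has been tested in the laboratory (Cason, Friedman and Hopkins (2010)).

The first step works in every game. If the second worked in all but a negligible set of games, it would give a single-valued solution concept for generic games, whether or not learning converges. There are encouraging precedents. The principal branch of logit equilibria has a limit in almost every game (McKelvey and Palfrey (1995)), and the stationary distribution of a regularly perturbed finite Markov chain always has one (Young (1993)).

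We prove that the second step fails on an open set of games in BHH's single-population model. In these games, long-run play is governed by the fractional part of
$$\frac{\log(1/\rho)}{\log\mu},\qquad \rho=\frac1\beta+(1-\delta),$$
where $\mu$ is an explicit function of the payoffs. With five strategies, the frequency of one strategy oscillates by an arbitrarily large factor as $\rho\to0$. With six or more, two strategies take turns at being played almost all the time. The symmetric equilibrium is unique, and the estimates are uniform in the relative size of noise and forgetting. Thus the limit cannot be restored by perturbing payoffs, selecting among equilibria or changing the order of limits.

Earlier work concentrates on identifying the limit. Following Shapley (1964) and Gaunersdorfer and Hofbauer (1995), Biggar and Papadimitriou (2026) give a general test for the stability of a best response cycle. Benaïm (1998) locates the limit points of the stationary distributions of constant step algorithms, and Williams (2018) uses large deviations to select among equilibria under discounted stochastic fictitious play. We know of no earlier example in which the small-noise limit of this model fails to exist. In statistical mechanics, zero-temperature limits can fail to exist (van Enter and Ruszel (2007), Chazottes and Hochman (2010); see Coronel and Rivera-Letelier (2023) for a robust form of sensitive dependence). Those constructions rest on different mechanisms.

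The closest idea is due to Drivas and Mailybaev (2021). They study differential equations with an isolated singularity, and show that when solutions leave it in a self-similar spiral, different vanishing sequences of regularisations select different continuations. We build such a singularity into the best response dynamics of a game, in a way that survives every small change of payoffs. We then show that the stationary learning process keeps returning to it, and compute the phase with which it leaves.

## 2 An Overview: A Cycle that Measures the Noise

Let $\Lambda$ be large, and put $\ell=\log\Lambda$, $R=\ell^5$ and $Q=\sqrt\Lambda$. For small $b\ge0$, consider
$$A^b=\begin{pmatrix}0&-2&1&6&-8\\ 6&0&-\Lambda&-2&-2\\ -1&7&0&R&-9R\\ -2&6&-1&0&b\\ 10&10&10&-Q&0\end{pmatrix}.\tag{1}$$

The game contains two Rock-Scissors-Paper cycles. The cycle $1\to2\to4\to1$ is stable, and best responses equalise its three payoffs in finite time. The cycle $1\to2\to3\to1$ is unstable, and each lap multiplies cumulative payoff differences by $\Lambda/21$.

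Start halfway between strategies 4 and 5. Play follows the stable cycle until strategies 1, 2 and 4 are tied. Strategy 3 then catches up and displaces 4. The unstable cycle therefore starts exactly at its centre. No fine tuning is needed, since the dynamics themselves produced the tie.

With noise and forgetting, the tie is accurate only to order $\rho$. The outward spiral then has laps of size roughly $\rho,\mu\rho,\mu^2\rho,\dots$, with $\mu\approx\Lambda/21$. The sizes of the visible laps depend on $\log\rho$ modulo $\log\mu$, however small $\rho$ is.

After a while strategy 5 interrupts the spiral. Depending on the phase, a last large lap has or has not been completed by then. If $b>0$, strategy 5 is played for a long time, then gives way to 4, and the loop starts again. A sixth strategy, slightly better than 5 when the large lap has occurred and slightly worse when it has not, magnifies the difference.

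## 3 The Model

We use the stochastic model of BHH.[^1] A symmetric game has an $N\times N$ payoff matrix $A=(a_{ij})$. The population holds a common belief $x_n$ in the simplex $S^N$. In period $n$ one action $I_n$ is observed, drawn with probabilities $p(x_n)=P(\beta Ax_n)$, and
$$x_{n+1}=\delta x_n+\gamma e_{I_n},\qquad \gamma=1-\delta .$$

[^1]: We cite BHH by the numbering of the July 2005 version. Throughout, equilibrium means symmetric Nash equilibrium.

**Definition 1** *A Lipschitz map $P:\mathbf R^N\to S^N$ is an **admissible choice rule** if there are $\alpha\ge1$ and $c_0\in(0,1]$ such that, writing $z_i=\max_jy_j-y_i$,*
$$c_0\exp(-z_i^\alpha/c_0)\le P_i(y)\le c_0^{-1}\exp(-c_0z_i^\alpha).\tag{2}$$

Logit choice is admissible with $\alpha=1$. Probit choice, with independent standard normal shocks, is admissible with $\alpha=2$.

The process applies one of finitely many contractions, with positive Lipschitz probabilities. Such a process has a unique stationary distribution $\nu$, and time averages of continuous functions converge almost surely to their $\nu$-means (Norman (1968), Elton (1987); BHH, Proposition 6). The long-run average of play is therefore
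$$\tilde p=\tilde p(A,\beta,\delta)=\int p\,d\nu=\int x\,d\nu,$$
where the last equality follows from stationarity.

It helps to work with cumulative quantities. Put $s_n=\delta^{-n}$ and $X(s_n)=s_nx_n$, and interpolate linearly. Then $X'=e_{I_n}$ on the *step* $[s_n,s_{n+1})$, whose length is $h_n=\gamma s_{n+1}$. Put $U=AX$. While strategy $j$ is played, the velocity of $U$ is column $j$ of $A$. "Time" will mean $s$. We call $\log s$ *real time*, since it is proportional to the number of periods.

In these coordinates, a *solution* of the best response dynamics is a Lipschitz path with $X(1)\in S^N$ such that $X'(s)$ is a mixed best reply to $x=X(s)/s$ for almost every $s$. Solutions need not be unique (Hofbauer (1995)).

Finally, for $j=1,2,3$, with indices modulo 3, define
$$a_j^+=a_{j+1,j}-a_{jj},\qquad a_j^-=a_{jj}-a_{j-1,j},\qquad \mu(A)=\prod_{j=1}^3\frac{a_j^-}{a_j^+}.$$

**Definition 2** *If $\mu(A)>1$, the **phase** $\varphi\in[0,1)$ is the fractional part of $\log(1/\rho)/\log\mu(A)$, where $\rho=1/\beta+\gamma$.*

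From now on we fix $N\ge5$, an admissible rule and $\varepsilon\in(0,1/10)$. We take $\Lambda$ sufficiently large in terms of these, and $b$ sufficiently small in terms of $\Lambda$.

## 4 Results on the Best Response Dynamics

**Proposition 1** *For $b>0$, the game $A^b$ has a unique equilibrium $x^*$. It is fully mixed, its indifference equations are nonsingular, and $x_3^*<x_4^*$.*

**Proof:** In the Appendix. ∎

Put $r=\Lambda^{-3}$ and define two subsets of $S^5$:
$$B=\{x_1+x_2+x_3\le2r,\ |x_4-\tfrac12|\le r\},\qquad D=\{x_1+x_2+x_3<r,\ x_4<\tfrac12\}.$$
The loop begins in $B$ and returns through $D$.

**Proposition 2** *Consider solutions for $A^b$, with $b\ge0$.*

*(i) A solution from the closure $\bar D$ plays only 4 and 5 until $x_4=1/2$. If $b>0$, it reaches $x_4=1/2$ by time $2+2/b$.*

*(ii) For every solution from $B$ there are times $s_*\in[4,16]$ and $s_e\in[Q/25,6Q]$ with the following properties. Only 1, 2 and 4 are played before $s_*$. At $s_*$, $U_1=U_2=U_3=U_4$. Only 1, 2 and 3 are played on $[s_*,s_e]$.*

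*(iii) After $s_e$, strategy 5 alone is played for a time $\Delta/b$ (for ever if $b=0$), where $\Delta=(U_5-U_4)(s_e)\in[Q/26,72Q]$. If $b>0$, strategy 4 is then played until $x_4=1/2$. At that moment $s\le150Q/b$ and $x_1+x_2+x_3\le r$.*

**Proof:** In the Appendix. ∎

Solutions from $B$ can differ after $s_*$. Write $a=(U_1-U_2)(30)$. We call a solution with $U_1(30)>U_3(30)$

- *type I* if $\Lambda^{1/2+\varepsilon/2}\le a\le\Lambda^{1-\varepsilon/2}$;
- *type II* if $\Lambda^{\varepsilon/2}\le a\le\Lambda^{1/2-\varepsilon/2}$.

Let $\Theta=\int_1^{s_e}X_3'(s)\,ds/s$ be the real time spent on strategy 3.

**Proposition 3** *Every solution from $B$ has $\Theta\le1+\log10$. For type I, $\Theta<\varepsilon/20$ and $(X_3-X_4)(s_e)\le-1/3$. For type II, $|\Theta-\log\frac54|<\varepsilon/20$ and $(X_3-X_4)(s_e)\ge1/3$.*

**Proof:** In the Appendix. ∎

## 5 Non-Convergence of the Long-Run Average

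Let $\hat A^b$ be the $N\times N$ game obtained from $A^b$ by making strategies $6,\dots,N$ copies of strategy 5. Let $\pi:\mathbf R^N\to\mathbf R^5$ add up coordinates $5,\dots,N$. We write $x\in B$ for $\pi x\in B$, and likewise for $D$. All norms are maximum norms over entries.

We first record a quantitative form of a standard approximation (compare Benaïm, Hofbauer and Sorin (2005)).

**Lemma 1** *Fix $\Lambda$, $b\ge0$, a compact $F\subset S^5$, $S>1$ and $\omega>0$. There is $c>0$ such that the following holds whenever $\|A-\hat A^b\|\le c$, $\rho\le c$ and $\pi x_0\in F$. Except with probability at most $\exp(-c\beta^\alpha/\gamma)$, the path $\pi X$ stays within $\omega$, on $[1,S]$, of some solution for $A^b$ that starts in $F$.*

**Proof:** In the Appendix. ∎

The dynamics may have other invariant sets, which we do not need to classify. In the spirit of Ellison (2000), it is enough to show that entering the loop is much easier than leaving it.

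**Proposition 4** *There are $\zeta_0,T_0>0$, depending on $\Lambda$ but not on $b$, with the following property. Uniformly over $\|A-\hat A^0\|\le\zeta_0$, the probability that the stationary process visits $D$ within $T_0/\gamma$ periods tends to one as $\rho\to0$.*

**Proof:** In the Appendix. ∎

Lemma 1 does not say which solution is followed. That is the content of the next result.

**Proposition 5** *Let $\|A-\hat A^0\|\le1/\Lambda$, $x_0\in B$ and $\varphi\in[\varepsilon,1-\varepsilon]$. If $\rho$ is small enough in terms of $\Lambda$, then with probability at least $1-\varepsilon/10$ we have, at $s=30$,*
$$U_1-U_3\ge1,\qquad \Lambda^{1-\varphi-\varepsilon/4}\le U_1-U_2\le\Lambda^{1-\varphi+\varepsilon/4}.\tag{3}$$

**Proof:** In the Appendix. ∎

Together these give the main result.

**Theorem 1** *Fix $N\ge5$, an admissible choice rule and $\varepsilon\in(0,1/10)$. There are a nonempty open set $\mathcal U\subset\mathbf R^{N\times N}$ and constants $L,\rho_0>0$ with the following properties. Every $A\in\mathcal U$ has $\mu(A)>1$ and a unique symmetric Nash equilibrium, which is fully mixed if $N=5$. For every $A\in\mathcal U$ and all $\beta>0$, $\delta\in(0,1)$ with $\rho<\rho_0$:*

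*(i) if $\varphi\in[\varepsilon,\frac12-\varepsilon]$, then $L\tilde p_3<\varepsilon$ and $\tilde p_5>1-\varepsilon$;*

*(ii) if $\varphi\in[\frac12+\varepsilon,1-\varepsilon]$, then $|L\tilde p_3-\log\frac54|<\varepsilon$ and, when $N\ge6$, $\tilde p_6>1-\varepsilon$.*

**Proof:** In the Appendix. ∎

**Corollary 1** *(i) For every $A\in\mathcal U$, neither $\tilde p$ nor $\nu$ converges along any continuous path $(\beta,\delta)\to(\infty,1)$. Neither iterated limit exists, even if the inner limit is replaced by an arbitrary choice of limit point.*

*(ii) Given any sequence $(\beta_k,\delta_k)\to(\infty,1)$, the averages $\tilde p(A,\beta_k,\delta_k)$ fail to converge for Lebesgue almost every $A\in\mathcal U$.*

**Proof:** Since $\log\frac54>2\varepsilon$, the two regimes in Theorem 1 are a positive distance apart. A continuous path meets both at arbitrarily small values of $\rho$. If the fractional part of $\log\beta/\log\mu$ is interior to one of the two intervals, then so is $\varphi$ for all $\delta$ near one. This deals with one iterated limit, and the other is symmetric. The claims about $\nu$ follow because $\tilde p$ is its mean.

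For (ii), pass to a subsequence on which $t_k=\log(1/\rho_k)$ has increments at least one. By Weyl (1916), $(t_ky)$ is then equidistributed modulo one for almost every $y$. The function $y=1/\log\mu(A)$ has nonzero derivative in $a_{23}$. By Fubini's theorem, almost every $A$ meets both regimes infinitely often. ∎

## 6 Conclusions

Recency gives every game a long-run average, but it does not give generic games a prediction free of behavioural parameters. On an open set of games, the average stays sensitive to noise and forgetting however small they are. Since scaling payoffs is the same as scaling $\beta$, raising the stakes for players with long memories changes the outcome again and again. This is consistent with the positive results of BHH, as our games are neither monocyclic nor positive definite.

The construction is not meant for the laboratory. The set $\mathcal U$ is small and $\mu$ is very large. For $N=5$ the oscillation we establish has absolute size of order $1/L$, and the large oscillation for $N\ge6$ is between strategies with similar payoffs. We leave open whether the limit exists generically when $N\le4$. We also leave open the two-population case, for which BHH (Section 7) hoped that time averages would be well behaved. Our collapse to an exact tie in finite time relies on there being one population.

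## Appendix

Unless stated otherwise, $o(\cdot)$ refers to $\Lambda\to\infty$. In $A^b$, the following differences change at the listed rates under strategies $1,\dots,5$:
$$\begin{aligned}d:=U_3-U_4&:\ (1,1,1,R,-9R-b),& U_5-U_4&:\ (12,4,11,-Q,-b),\\ U_1-U_2&:\ (-6,-2,\Lambda+1,8,-6),& U_1-U_3&:\ (1,-9,1,6-R,9R-8).\end{aligned}$$
If $X(1)\in B$ and $\|A-\hat A^0\|\le1/\Lambda$, then
$$U(1)=(-1,-2,-4R,0,-Q/2,\dots,-Q/2)+O(1/\Lambda).\tag{4}$$

Let $J=\{1,2,4\}$. For $k\in J$, let $k^+$ and $k^-$ be its successor and predecessor in $1\to2\to4\to1$. Define
$$G_k=3U_{k^+}-2U_k-U_{k^-},\qquad G=\max_{k\in J}G_k .$$
In $A^b$, $G_k$ changes at rates $20,-2,-18$ under $k,k^+,k^-$. We have $\sum_kG_k=0$ and $2G_k-G_{k^-}=7(U_{k^+}-U_k)$. Hence $G\ge0$, $G_k\ge-2G$, and $|U_i-U_j|\le G$ for $i,j\in J$. Moreover,
$$G_k=G\quad\Longrightarrow\quad U_{k^+}-U_k\ge G/7.\tag{5}$$
By (4), $G(1)=5+o(1)$.

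**Proof of Proposition 1:** Let $x$ be an equilibrium, $u=A^bx$ and $y=x_1+x_2+x_3$. If $x_5=0$, then $u_3>u_4$, so $x_4=0$ and 5 is the only best reply, a contradiction. If $x_4=0$, then 5 beats 1, 2 and 3, so $x=e_5$, against which 4 does better. Thus $u_4=u_5$ is maximal, and
$$Qx_4+bx_5=12x_1+4x_2+11x_3 .\tag{6}$$
So $y>0$ and $x_4=o(y)$. The following are all nonpositive:
$$\begin{aligned}u_1-u_4&=2x_1-8x_2+2x_3+6x_4-(8+b)x_5,\\ u_2-u_4&=8x_1-6x_2-(\Lambda-1)x_3-2x_4-(2+b)x_5,\\ u_3-u_4&=y+Rx_4-(9R+b)x_5 .\end{aligned}$$

By the second line, $x_2>0$ implies $x_1>0$. If $x_3=0$, then $u_2-u_1\ge2y-8x_4>0$, so $x_1=0$ and hence $y=0$, which is false. So $x_3>0$, and the third line gives $x_5=o(y)$. The first line now forces $x_2>0$. Every equilibrium is therefore interior.

Suppose $\xi\ne0$, $\sum\xi_i=0$ and $A^b\xi$ has equal coordinates. Moving from $x$ along $\xi$ would give a boundary equilibrium. So no such $\xi$ exists, which proves uniqueness and nonsingularity. Finally, $u_2=u_4$ and (6) give $x_3\le8y/(\Lambda-1)<3y/Q\le x_4$. ∎

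**Proof of Proposition 2:** (i) Near $\bar D$, strategies 1, 2 and 3 earn less than strategy 4. The difference $U_4-U_5$ starts above $-1$ and grows at rate at least $b$. If $b>0$, only 4 is played after time $1+1/b$, and the claim follows.

(ii) Since $U_5-U_1\le-Q/2+2+12(s-1)$, the first time $s_e$ at which 5 is a best reply is at least $Q/25$. Let $s_*$ be the first zero of $d$. By (4), $s_*>4$.

Before $\min(s_*,s_e)$ only strategies in $J$ are played. By (5), $G'\le-2$ almost everywhere on $\{G>0\}$ in this range, so $G=0$ from time 4 on. The strategies in $J$ are then played with equal weights, and $d'=(R+2)/3$. Hence $s_*\le16$, and the first four payoffs are equal at $s_*$.

On $(s_*,s_e)$, $d$ is increasing and positive, so 4 is not played. Each $U_5-U_i$, $i\le4$, then grows at rate at least 3 from a value above $-16Q$. Thus $s_e\le6Q$.

(iii) We have $s_e-s_*=d(s_e)\le\Delta\le12s_e$. After $s_e$, and while $U_5>U_4$, strategy 4 is not played. So $U_5-U_i$ grows at rate at least 2 for $i\le3$, and only 5 is played. This lasts for a time $\Delta/b$. If $b>0$, at its end $1-x_5\le156b<r$. From then on $U_4-U_5$ is positive and increasing, as in (i), and $x_4$ reaches $1/2$ before $s$ doubles. ∎

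**Proof of Proposition 3:** If $X_3<1$ on $[1,s_e]$, then $\Theta\le1$. Otherwise let $s'$ be the first time at which $X_3=1$. On $[s',s_e]$ we have $U_1-U_2\ge(\Lambda+1)(1-2r)-36Q>0$, so 2 is not played. Thus $U_1-U_3$ grows at rate one from at least $-9s'$, and 3 is not played after $10s'$. This gives the first claim.

For either type, $X_3(30)\le2r+(a+180)/\Lambda=o(1)$ and $0<(U_1-U_3)(30)\le30$. Also $X_4(s_e)\in[0.4,16]$. For type I, $a/6>6Q$, so strategy 1 is played from time 30 until $s_e$, and both claims follow.

For type II, strategies 1, 2 and 3 are played in turn, for times
$$a/6,\qquad a/42+O(1),\qquad a/21+O(1).$$
Each switch is forced, because the lead of the new strategy over the old grows under both. The lap ends before $Q/25$ and leaves $U_1-U_2\ge\Lambda a/22$. Strategy 1 is then played until $s_e$. Hence $X_3(s_e)=a/21+O(1)$, which is large, and
$$\Theta=\log\frac{1/6+1/42+1/21}{1/6+1/42}+o(1)=\log\frac54+o(1).\qquad∎$$

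**Proof of Lemma 1:** Let $g_n=\max_i(Ax_n)_i-(Ax_n)_{I_n}$ be the regret in period $n$. Sums below run over the $O(1/\gamma)$ steps that cover $[1,S]$.

There is $c_1>0$ such that the approximation holds whenever $\gamma\sum g_n$, $\gamma$ and $\|A-\hat A^b\|$ are all at most $c_1$. Otherwise take counterexamples with $c_1\to0$. Along a subsequence, the paths $\pi X$ converge uniformly to a path $W$, and their derivatives converge weakly. Then $W(1)\in F$, $W'\in S^5$ almost everywhere, and
$$\int_1^S\Big(\max_i(A^bW)_i-W'\cdot A^bW\Big)ds=0 .$$
So $W$ is a solution, a contradiction.

By (2), the conditional expectation of $\exp(c_0(\beta g_n)^\alpha/2)$ given the past is at most $N/c_0$. By Jensen's inequality, $\gamma\sum g_n>c_1$ implies $\sum g_n^\alpha\ge c_2/\gamma$ for some $c_2>0$. By Markov's inequality, this event has probability at most $(N/c_0)^{O(1/\gamma)}\exp(-c_0c_2\beta^\alpha/(2\gamma))$. For large $\beta$ this has the required form. ∎

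**Proof of Proposition 4:** Let $T_D=\min\{n\ge1:x_n\in D\}$ and $n_1=\lfloor T_0/\gamma\rfloor$, where $T_0$ is large in terms of $\Lambda$.

*Leaving is hard.* Every solution for $A^0$ from $\bar D$ is in $D$ at some time in $[2,24Q/r]$. Indeed, if $x_4<1/2$ throughout $[1,2]$, then it is in $D$ at time 2. Otherwise it meets $B$ by time 2. By Proposition 2, rescaled, it then plays only 5 after time $12Q$.

These solutions form a compact set and $D$ is relatively open, so they enter $D$ with a uniform margin. Lemma 1 gives $c>0$ such that, for small $\zeta_0$ and $\rho$,
$$\Pr\nolimits_x(T_D>n_1)\le\exp(-c\beta^\alpha/\gamma)\qquad(x\in D).\tag{7}$$

*Entering is easy.* Assume $\zeta_0\le1/10$. From any $x$, consider playing exact best replies until some $j\ge5$ is a best reply. Until then $d$ grows at rate at least $1/2$, so after a bounded time 4 is no longer played. Thereafter each $U_5-U_i$, $i\le4$, grows at rate at least 2. So such a $j$ appears within a time bounded in terms of $\Lambda$.

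Now repeat $j$ for $\lceil\log(2/r)/\gamma\rceil$ periods, which brings the belief into $D$. The regret of $j$ is convex in the belief, zero at the start, and at most $2\zeta_0$ at $e_j$. It therefore never exceeds $2\zeta_0$. By (2), for small $\zeta_0$ and $\rho$,
$$\Pr\nolimits_x(T_D\le n_1)\ge\big(c_0e^{-(2\beta\zeta_0)^\alpha/c_0}\big)^{n_1}\ge\exp(-c\beta^\alpha/(2\gamma)).$$
Consequently $\sup_x\mathbb E_xT_D\le n_1\exp(c\beta^\alpha/(2\gamma))$.

Extend the stationary process to negative periods, and decompose according to its last visit to $D$ before period 0. The probability of no visit in periods $0,\dots,n_1$ is at most $\int_D\mathbb E_x(T_D-n_1)^+d\nu$. By (7) and the Markov property, this is at most $n_1\exp(-c\beta^\alpha/(2\gamma))$, which tends to zero. ∎

**Proof of Proposition 5:** In this proof, $c$, $C$ and implied constants depend only on $N$, $\varepsilon$ and the choice rule, and never on $\Lambda$. We consider steps with $s_n\le31$, so $\gamma\le h_n\le32\gamma$. All rates differ from those in $\hat A^0$ by $O(1/\Lambda)$. The *duration* of a set of steps is their total length.

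*Step 1: a reference time.* Under $1,2,4$ in $A^0$, the rates of $U_1-U_4$ and $U_2-U_4$ are $(2,-8,6)$ and $(8,-6,-2)$. With $(1,1,1)$ they form a basis. So there are $v,w_1,w_2$ such that
$$Z=d-w_1(U_1-U_4)-w_2(U_2-U_4)$$
grows at exactly the rate $v$ under each strategy in $J$, in the game $A$. Solving gives $(v,w_1,w_2)/R=(\frac13,\frac7{78},-\frac5{78})+o(1)$.

Put $s^\circ=1-Z(1)/v$. This time is not random, and $s^\circ=13+\frac3{26}+o(1)$ by (4). Call a time $s$ *early* if the strategies outside $J$ have been played for a duration at most $\rho/\Lambda^2$ before $s$. At early times,
$$d(s)=v(s-s^\circ)+O(RG(s)+\rho).\tag{8}$$

*Step 2: mistakes.* Let $f(s)=\sqrt{\rho(\rho+|s-s^\circ|)}$. Call step $n$ a *$K$-mistake* if
$$\max_iU_i(s_n)-U_{I_n}(s_n)>Kf(s_n).$$
By (2) and $\beta\rho\ge1$, its probability is at most $C\exp(-cKf(s_n)/\rho)$. Summing with weights $h_n\le32\rho$, the expected duration of the $K$-mistakes is at most $C\rho e^{-cK/2}$ for $K\ge1$.

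Call the $\ell^2$-mistakes *gross*. By Markov's inequality, we can fix a constant $K$ so that the following event $E$ has probability at least $1-\varepsilon/20$: the $K$-mistakes have duration at most $\rho$, and the gross mistakes have duration at most $\rho/\Lambda^2$. We work on $E$, except for one estimate in Step 5.

For $j\ge5$ we have $U_j-U_1\le-Q/2+C$ whatever is played. So every play of such a $j$ is a gross mistake.

*Step 3: the tie is accurate to order $\rho$.* We claim that
$$G(s)\le Cf(s)\quad\text{at early times }s\in[4,30].\tag{9}$$
During a step that plays $k\in J$ and is not a $K$-mistake, $U_{k^+}-U_k\le Kf(s_n)+7h_n\le C_1f(s)/7$ for a constant $C_1$. By (5), $G'\le-1.9$ almost everywhere in such a step where $G>C_1f$. All other steps before an early time contribute at most $C\rho$ to $G$, and have duration at most $2\rho$.

Since $G(1)\le5.1$, the inequality $G\le C_1f$ holds at some time before 4. Let $s'\le s$ be the last time at which it holds. Then
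$$G(s)\le C_1f(s')-(s-s')+C\rho\le C_1f(s)+C_1\sqrt{\rho(s-s')}-(s-s')+C\rho ,$$
which proves (9).

Let $\sigma$ be the first $s_n$ at which $d\ge-\ell^2f$ or $s_n\ge20$. By (4), $\sigma>4.5$. Any play of 3 before $\sigma$ is gross, so $\sigma$ is early.

At the grid time preceding $\sigma$ we have $d<0$. So (8) and (9) give $\sigma\le s^\circ+C\rho<20$. At $\sigma$ we therefore have $d\ge-\ell^2f$, and the same two formulas give $\sigma\ge s^\circ-C\rho$. Hence
$$G(\sigma)\le C\rho,\qquad -C\ell^2\rho\le d(\sigma)\le CR\rho,\qquad f(s)\le C\sqrt{\rho(\rho+s-\sigma)}\quad(s\ge\sigma).\tag{10}$$

*Step 4: strategy 4 disappears.* Put $M_i(s)=X_i(s)-X_i(\sigma)$. The rates of $d$ give
$$d(s)\ge-C\ell^2\rho+\tfrac12(s-\sigma)+\tfrac12RM_4(s).$$
If 4 is played at a grid time $s\ge\sigma$ without a gross mistake, then
$$d(s)\le\ell^2f(s)\le C\ell^4\rho+\tfrac12(s-\sigma).$$
As $R=\ell^5$, this forces $M_4(s)\le C\rho/\ell$. Adding the last such step and the gross mistakes, we have throughout
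$$M_4\le32\gamma+C\rho/\ell\le33\rho .\tag{11}$$

*Step 5: the spiral starts at scale $\rho$.* Let $\sigma'$ be the first grid time at or after $\sigma+T\rho$, where $T\ge1$. Suppose 3 is not played on $[\sigma,\sigma')$. Then $\sigma'$ is early, so $G(\sigma')\le C\sqrt T\rho$. But $G_4$ falls at rate at least one under strategies 1 and 2, so (10) and (11) give $G_4(\sigma')\le(C-T)\rho$. These constants do not depend on $T$. For a large constant $T$, which we now fix, this contradicts $G_4\ge-2G$. Thus $M_3(\sigma')\ge\gamma$.

Let $\kappa\le1/2$ be a small constant. If $\gamma\ge\kappa\rho$, we already have $M_3(\sigma')\ge\kappa\rho$. Suppose instead that $\gamma<\kappa\rho$, so that $\beta\rho\le2$.

Let $E'\supset E$ be the event that the first bound in (10) holds. It is determined by the history up to $\sigma$. Under every strategy, $U_1-U_4$ and $U_2-U_4$ grow at rate at most 9. So on $E'$, $\max(U_3,U_4)$ is within $C\rho$ of $\max_iU_i$ throughout $[\sigma,\sigma']$. By (2), each step in this window plays 3 or 4 with conditional probability at least some constant $q>0$.

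On $E'$, therefore, $(M_3+M_4)(\sigma')$ is at least $q\rho$ plus a sum of martingale differences. The conditional variance of that sum is at most $\sum h_n^2\le C\kappa\rho^2$. For small $\kappa$, Chebyshev's inequality gives $(M_3+M_4)(\sigma')\ge q\rho/2$ on $E'$, outside an event of probability $\varepsilon/20$. For small $\kappa$ and large $\Lambda$, (11) gives $M_4\le q\rho/4$ on $E$.

In both cases, with probability at least $1-\varepsilon/10$, the event $E$ holds and $c\rho\le M_3(\sigma')\le C\rho$. With (10), this gives
$$c\Lambda\rho\le(U_1-U_2)(\sigma')\le C\Lambda\rho,\qquad|(U_1-U_3)(\sigma')|\le CR\rho.\tag{12}$$
The rest of the argument is deterministic.

*Step 6: the spiral keeps its phase.* From the steps after $\sigma'$, delete the plays of 4 and the gross mistakes. The deleted steps have duration at most $34\rho$, and contribute at most $CR\rho$ to $U_1,U_2,U_3$. Let $\tau$ measure the duration of the remaining steps. Let $Y(\tau)\in\mathbf R^3$ be $(U_1,U_2,U_3)(\sigma')$ plus their contributions.

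Put $\rho_1=R^3\rho$ and $\psi(\tau)=\sqrt{\rho_1(\rho_1+\tau)}$, so that $\psi'\le1/2$. By (10),
$$\text{while }i\text{ is played,}\qquad\max_jY_j-Y_i<\psi(\tau).\tag{13}$$
Extend $Y$ to all $\tau\ge0$ by playing best replies in steps of length $\rho$. This preserves (13).

We construct times $\tau_m$ such that, with $(i,j,k)\equiv(m,m+1,m+2)$ modulo 3 and $y_m=(Y_j-Y_k)(\tau_m)$,
$$\psi(\tau_m)\le(Y_j-Y_i)(\tau_m)\le3\psi(\tau_m),\qquad y_m\ge\sqrt\Lambda\rho_1,\qquad\tau_m\le100y_m .\tag{14}$$
Take $\tau_0=4\rho_1$. By (12) and (13), strategy 2 is not played on $[0,\tau_0]$, so $Y_1-Y_3$ grows there at rate $1+o(1)$. This gives (14) for $m=0$, with $y_0=\Lambda^{1+o(1)}\rho$.

Assume (14) up to $m$. Put $\psi_m=\psi(\tau_m+2y_m)$, so that $\psi_m\le11\sqrt{\rho_1y_m}=o(y_m)$. Note that all $a^\pm_j\ge0.9$ and $a_j^+/a_j^-\le7$.

By (13), $k$ is not played until $Y_j-Y_k$ falls to $\psi_m$. Nor is $i$, since $Y_j-Y_i$ grows at rate $a_j^->\psi'$. So $j$ alone is played for a time $(y_m-\psi_m)/a_j^+$. At the end of this run,
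$$Y_j-Y_i=\frac{a_j^-}{a_j^+}(y_m-\psi_m)+O(\psi_m)\ge y_m/8 .$$

Let $\tau_{m+1}$ be the next time at which $Y_k-Y_j=\psi$. As long as $i$ is not played, $Y_k-Y_j$ grows at rate $a_j^+$ or $a_k^-$. So the further durations $t_j,t_k$ of $j$ and $k$ before $\tau_{m+1}$ satisfy $a_j^+t_j+a_k^-t_k\le2\psi_m$. They change $Y_j-Y_i$ by $a_j^-t_j-(a_k^-+a_k^+)t_k$, whose negative part is at most $16\psi_m$. So $i$ is indeed not played, $\tau_{m+1}\le\tau_m+2y_m$, and
$$y_{m+1}=\frac{a_j^-}{a_j^+}\,y_m\Big(1+O\big(\sqrt{\rho_1/y_m}\big)\Big).\tag{15}$$

Up to factors $1+o(1)$, the successive ratios in (15) are $\frac16,\frac27,\Lambda,\frac16,\dots$. Hence $y_{m+1}\ge y_0/25$ and $\tau_{m+1}\le4\rho_1+2\sum_{m'\le m}y_{m'}\le100y_{m+1}$. This completes the induction.

Since $y_{m+3}\ge2y_m$, the relative errors in (15) have sum $o(1)$. Uniformly in $m$, then,
$$y_{3m}=(1+o(1))\,\mu^my_0 .$$

Choose $m$ with $1/\rho=\mu^{m+\varphi}$. As $\mu=\Lambda^{1+o(1)}$, we get
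$$y_{3m}=\Lambda^{1-\varphi+o(1)},\qquad \tau_{3m}\le102\,y_{3m-1}=\Lambda^{-\varphi+o(1)}=o(1).$$
From $\tau_{3m}$, strategy 1 alone is played for a time at least $y_{3m}/7$, which is large. The time $s=30$ corresponds to some $\tau\in[16,17]$. There $Y_1-Y_3\ge10$ and $Y_1-Y_2=y_{3m}-O(1)$. Restoring the deleted steps changes these by $O(R\rho)$, and (3) follows. ∎

**Proof of Theorem 1:** *The open set.* Fix $\Lambda$ so that Propositions 1–5 hold. Choose $b>0$ so small that, in addition, $2b\le\min(\zeta_0,1/\Lambda)$ and $L=\log(1/b)$ satisfies $\log(200Q)\le\varepsilon L/100$. Apply Lemma 1 with this $b$, with $S=200Q/b$ and $\omega=r/10$, to $F=B$ and $F=\bar D$. Let $c$ be the smaller of the two constants.

Choose $0<\eta\le\min(c,b)/100$ and then $0<\zeta\le\eta b/100$. Define $A^*$ from $\hat A^b$ as follows. If $N\ge6$, add $\eta$ to entry $(6,3)$ and subtract $\eta$ from entry $(6,4)$. Subtract $\eta$ from every entry of rows $7,\dots,N$, if there are any. Let
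$$\mathcal U=\{A:\|A-A^*\|<\zeta\}.$$

If $\eta$ is small, upper semicontinuity and Proposition 1 show that every equilibrium of every $A\in\mathcal U$ projects close to $x^*$. Since $x_3^*<x_4^*$, if $\zeta/\eta$ is also small, each $j\ge6$ does worse than 5 there. So the support is $\{1,\dots,5\}$, and nonsingularity gives uniqueness. We fix such $\eta$ and $\zeta$. From here on, $o(1)$ refers to $\rho\to0$, uniformly on $\mathcal U$.

*One loop.* In case (i), put $\theta=0$ and $j^*=5$. In case (ii), put $\theta=\log\frac54$ and $j^*=\min(N,6)$.

A *loop* starts at a belief in $B$, with the clock reset to $s=1$. It ends at the first visit to $B$ with $s\ge1/b$, where the next loop starts. Call it *regular* if $\pi X$ stays within $\omega$ of a solution from $B$ on $[1,S]$. By Lemma 1 this has probability $1-o(1)$.

By Proposition 2, a regular loop lasts for a real time between $L$ and $(1+\varepsilon/100)L$. Integration by parts shows that the real time it spends on strategy 3 is within $3\omega$ of the solution's $\Theta$. In particular it is at most 4.

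Call a regular loop *successful* if (3) holds. For $s\le1/b$, each payoff of the process is within $(\eta+\zeta)/b+O(\Lambda\omega)\le1/10$ of the corresponding payoff of the solution. So in a successful loop the solution is of type I in case (i), and of type II in case (ii). By Proposition 3, the real time spent on 3 is within $\varepsilon/10$ of $\theta$.

On $[12Q,1/b]$, the solution has $U_5-U_i\ge2$ for $i\le4$. If $N\ge6$, the process satisfies
$$|U_6-U_5-\eta(X_3-X_4)|\le2\zeta/b$$
there, and $U_j-U_5\le-\eta/2$ for $j\ge7$. By Proposition 3, throughout this interval of a successful loop, the belief lies in the set $V$ on which $j^*$ beats every other strategy by at least $\eta b/5$. This accounts for a real time of at least $(1-\varepsilon/100)L$.

*Averaging.* Run the stationary process for real time $kL$, rounded to whole periods, where $k$ is a large fixed integer. By stationarity, $\tilde p_3$ is the expected fraction of these periods in which 3 is played. Likewise $\nu(V)$ is the expected fraction spent in $V$.

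By Proposition 4, Proposition 2(i) and Lemma 1, with probability $1-o(1)$ the process reaches $B$ within a real time that does not depend on $k$, and its first $k+1$ loops are regular. These loops then cover the rest of the horizon. For large $k$, at least $(1-\varepsilon/50)k$ of them lie wholly inside it.

By Proposition 5 and the strong Markov property, each loop violates (3) with probability at most $\varepsilon/10$. So for large $k$ and small $\rho$, the expected number of successful loops inside the horizon is at least $(1-\varepsilon/8)k$. The expected number of the other loops among the first $k+1$ is at most $\varepsilon k/8+1$. Therefore
$$|L\tilde p_3-\theta|\le\frac\varepsilon{10}+4\cdot\frac\varepsilon8+O(1/k)+o(1),\qquad\nu(V)\ge\Big(1-\frac\varepsilon8\Big)\Big(1-\frac\varepsilon{100}\Big)-o(1).$$
By (2), $p_{j^*}\to1$ uniformly on $V$. Taking $k$ large and then $\rho_0$ small proves the theorem. ∎
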